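# A Direct Proof of the Edge Theorem for Polynomial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the entries of a square polynomial matrix vary independently in polytopes, with the degree of the determinant constant. The multivariable Edge Theorem reduces robust stability in a simply-connected region to the matrices that have edge entries along one permutation and vertex entries elsewhere. We prove it by a single extremal choice, without induction and without assuming the scalar Edge Theorem. For real coefficients and Hurwitz or Schur stability, the same proof needs no degree assumption. An example shows that for general simply-connected regions the assumption cannot be removed.

## 1 Introduction

Kharitonov's theorem [1] decides the Hurwitz stability of a real interval polynomial from four of its members. For a polytope of polynomials of constant degree and a simply-connected stability region, Bartlett, Hollot and Huang [2] showed that the edges form a testing set. Their Edge Theorem was later extended to other regions [3] and to polytopes in which the degree may drop [4]. When the coefficients depend multilinearly on the parameters, edges no longer suffice in general [5].

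The determinant is a multilinear function for which a reduction is still possible. Kokame and Mori [6] obtained one for interval polynomial matrices, and Kamal and Dahleh [7] for multivariable interval feedback systems. Wang, Wang and Yu [8] and Wang, Wang, Zhang and Yu [9] treated the family

$$
\mathcal F=\{(a_{ij}(s))_{n\times n}:\ a_{ij}\in\mathcal A_{ij}\},\tag{1}
$$

where each $\mathcal A_{ij}$ is the convex hull of finitely many polynomials. Their theorem, stated as Theorem 1 in both papers, is the subject of this note.

The proofs in [8, 9], the only ones we know, take the scalar Edge Theorem as given. They apply it to the columns one after another, which leaves $n^n$ patterns of edge entries. They then apply it again to eliminate the patterns that are not permutations. The scalar theorem is itself proved by a descent through the faces of a polytope.

We replace all three reductions by one choice: among the members of $\mathcal F$ that are singular at a given point, take one of largest norm. The scalar Edge Theorem comes out as the case $n=1$.

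The ingredients are not new. The study of the boundary of the root set, and the distinction between singular and invertible maps from a plane of perturbations to $\mathbb C$, come from [2]. Related rank conditions for multilinear families appear in [10, 11]. Linearity of the determinant in a row or column is the basis of [8, 9], and maximizing a norm is the usual way to find an extreme point. Our contribution is to combine these so that no iteration is needed.

Constancy of the degree is assumed explicitly in [8]. In [9] it is a hypothesis of the scalar theorem used in the proof, but it is not repeated in Theorem 1. Section 5 shows that it must be understood there as well.

## 2 Preliminaries

Coefficients may be real or complex. We identify a polynomial matrix with the list of real and imaginary parts of its coefficients. Thus $\mathcal F$ is a compact convex subset of a finite-dimensional real Euclidean space.

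**Definition 1** The root set of a family $\mathcal S$ of square polynomial matrices is

$$
R(\mathcal S)=\{z\in\mathbb C:\ \det A(z)=0\text{ for some }A\in\mathcal S\}.
$$

For $D\subset\mathbb C$, the family is *robustly $D$-stable* if $R(\mathcal S)\subset D$. It has *constant degree* if the determinants of its members are nonzero polynomials, all of the same degree.

**Definition 2** Let $K_{ij}$ be the set of vertices of $\mathcal A_{ij}$, and $E_{ij}$ the union of its vertices and edges. With $\sigma$ running over the permutations of $\{1,\dots,n\}$, put

$$
\mathcal F_E=\bigcup_{\sigma}\{(a_{ij}):\ a_{ij}\in E_{ij}\text{ if }i=\sigma(j),\quad a_{ij}\in K_{ij}\text{ otherwise}\}.\tag{2}
$$

In [8, 9], $K_{ij}$ consists of all the generators of $\mathcal A_{ij}$, and $E_{ij}$ of all segments joining them. The resulting testing set lies between $\mathcal F_E$ and $\mathcal F$, so the theorem for (2) implies the theorem for that set.

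**Lemma 1** Let $A\in\mathcal F\setminus\mathcal F_E$. There are polynomial matrices $U,V$, linearly independent over $\mathbb R$, and polynomials $q,r$ such that, for all sufficiently small real $x,y$,

$$
A+xU+yV\in\mathcal F,\qquad \det(A+xU+yV)=\det A+xq+yr.\tag{3}
$$

*Proof:* Each entry $a_{ij}$ lies in the relative interior of a face of $\mathcal A_{ij}$, say of dimension $d_{ij}$. Some row or column of $(d_{ij})$ has sum at least $2$. Otherwise the nonzero $d_{ij}$ would be ones in distinct rows and columns, their positions would extend to a permutation, and $A$ would belong to $\mathcal F_E$.

That row or column of $A$ lies in the relative interior of the product of the corresponding faces, which has dimension at least $2$. Take two independent directions in this product, and fill the other rows or columns with zeros to get $U$ and $V$. Since the determinant is linear in each row and each column, (3) holds. ∎

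**Lemma 2** Let $z\in R(\mathcal F)\setminus R(\mathcal F_E)$. Then $z$ is an interior point of $R(\mathcal F)$. If the coefficients of $\mathcal F$ are real, then $z$ is not real.

*Proof:* In the nonempty compact set $\{A\in\mathcal F:\det A(z)=0\}$ choose $A$ of largest Euclidean norm. Since $z\notin R(\mathcal F_E)$, we have $A\notin\mathcal F_E$. Take $U,V,q,r$ from Lemma 1.

The numbers $q(z)$ and $r(z)$ are linearly independent over $\mathbb R$. If not, choose a small real pair $(x,y)\ne(0,0)$ with $xq(z)+yr(z)=0$. By (3), both matrices $A\pm(xU+yV)$ belong to $\mathcal F$ and are singular at $z$. One of them has larger norm than $A$, a contradiction. In particular, $q(z)$ and $r(z)$ are not both real, which proves the second assertion.

For $w\in\mathbb C$, the real and imaginary parts of

$$
xq(w)+yr(w)=-\det A(w)
$$

form a $2\times2$ real linear system in $(x,y)$, depending continuously on $w$. At $w=z$ it is nonsingular, with solution $(0,0)$. Hence it has a solution for every $w$ near $z$, and this solution tends to $(0,0)$ as $w\to z$. By (3), every $w$ sufficiently near $z$ belongs to $R(\mathcal F)$. ∎

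## 3 Main Results

Write $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ for the Riemann sphere. A region $D\subset\mathbb C$ is simply connected exactly when $\widehat{\mathbb C}\setminus D$ is connected [12, Theorem 13.11]. Case (a) below therefore contains the theorem of [8, 9].

**Theorem 1** Let $D\subset\mathbb C$, and assume one of the following:

(a) $\mathcal F$ has constant degree, and $\widehat{\mathbb C}\setminus D$ is connected;

(b) $\mathcal F$ has real coefficients, and $\mathbb C\setminus D$ is connected and contains a real number.

Then $\mathcal F$ is robustly $D$-stable if and only if $\mathcal F_E$ is.

*Proof:* One direction follows from $\mathcal F_E\subset\mathcal F$. For the other, suppose $R(\mathcal F_E)\subset D$ and put $R=R(\mathcal F)$. Since $\mathcal F$ is compact, $R$ is closed in $\mathbb C$. By Lemma 2, every point of $R\setminus D$ is interior to $R$.

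In case (a), compactness shows that the coefficients of the determinants are bounded and that their leading coefficients stay away from zero. So $R$ is bounded, and hence closed in $\widehat{\mathbb C}$. Thus $R\setminus D$ is open and closed in the connected set $\widehat{\mathbb C}\setminus D$. It omits $\infty$, so it is empty.

In case (b), $R\setminus D$ is open and closed in the connected set $\mathbb C\setminus D$. By Lemma 2 it omits the real points of that set, so it is empty. ∎

**Remark:** Case (b) includes the open left half plane and the open unit disc. For real families, the Hurwitz and Schur versions of the theorem therefore hold even when the degree drops.

## 4 Interval Model

The interval theorem of [8, 9] (see also [6]) follows from Theorem 1 and Dasgupta's description of the values of an interval polynomial on the imaginary axis [13]. The Box Theorem, which is used in [9], is not needed.

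**Definition 3** For a real interval polynomial $\mathcal C=\{\sum_l c_ls^l:\ \underline c_l\le c_l\le\overline c_l\}$, put

$$
\begin{aligned}
e^-&=\underline c_0+\overline c_2s^2+\underline c_4s^4+\cdots, &\qquad o^-&=\underline c_1s+\overline c_3s^3+\underline c_5s^5+\cdots,\\
e^+&=\overline c_0+\underline c_2s^2+\overline c_4s^4+\cdots, &\qquad o^+&=\overline c_1s+\underline c_3s^3+\overline c_5s^5+\cdots.
\end{aligned}
$$

The sum of segments $P(\mathcal C)=[e^-,e^+]+[o^-,o^+]$ is a parallelogram in $\mathcal C$, possibly degenerate. Its four corners $e^\pm+o^\pm$ are the *Kharitonov vertices*, and its four sides are the *Kharitonov edges*.

Let $\mathcal G$ be the family (1) whose entries range over real interval polynomials $\mathcal C_{ij}$. Define $\mathcal G_E$ as in (2), but using only Kharitonov vertices and edges.

**Theorem 2** If $\mathcal G$ has constant degree, then $\mathcal G$ is robustly Hurwitz stable if and only if $\mathcal G_E$ is.

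*Proof:* Since $\mathcal G_E\subset\mathcal G$, only one direction needs proof. Suppose $\mathcal G_E$ is robustly Hurwitz stable. By Theorem 1, so is the family $\mathcal P\subset\mathcal G$ whose entries range over the parallelograms $P(\mathcal C_{ij})$.

Let $z$ lie on the imaginary axis, and let $c$ belong to an interval polynomial $\mathcal C$. Comparing term by term, the value at $z$ of the even part of $c$ lies in the segment $[e^-(z),e^+(z)]$, and that of the odd part lies in $[o^-(z),o^+(z)]$. Hence each member of $\mathcal G$ agrees at $z$ with a member of $\mathcal P$, and is nonsingular there.

Now join any member of $\mathcal G$ to a member of $\mathcal P$ by a segment, which lies in $\mathcal G$. The degree of the determinant is constant along the segment, so its roots move continuously. They never meet the imaginary axis, and at one end they all lie in the open left half plane. The same is then true at the other end. ∎

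## 5 Example

We show that constant degree cannot be omitted from Theorem 1(a), even for real coefficients and a convex region. Take $n=1$ and

$$
\mathcal F=\operatorname{conv}\{(1+s)^2,\ (1-s)^2,\ 1-s^2\},\qquad D=\{s:\ |\operatorname{Im}s|<3/2\}.
$$

Since $\mathcal F$ is a triangle, the testing set (2) coincides with that of [9]. It consists of the polynomials

$$
(1+s)(1+ts),\qquad(1-s)(1+ts),\qquad1+2ts+s^2,\qquad -1\le t\le1.
$$

Their roots are real or of modulus one, so $\mathcal F_E$ is robustly $D$-stable. However, the centroid $1+s^2/3$ of the triangle has roots $\pm\mathrm i\sqrt3$, which lie outside $D$. Bordering with an identity block gives such an example for every $n$.

## 6 Conclusions

The multivariable Edge Theorem rests on one local fact: a root of the family that is not a root of the testing set is interior to the root set. A singular matrix of largest norm proves this fact directly. Connectedness then gives the theorem for families of constant degree and simply-connected regions. For real families it also gives the Hurwitz and Schur cases without a degree assumption.
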